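\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}

\title{When Growth Pays for Balanced Training Data:\\ General Markets, Optimal Rates, and a Threshold in the Number of Sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online data market can require its sellers to produce demographically balanced training data. Chaintreau, Maio, and Ziani found that the relative cost of this requirement vanishes as demand grows. Their result concerns a fixed number of identical sellers, a single learning curve, and no transfer between groups. How far does it extend?

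We prove it for heterogeneous sellers and learning curves, with transfer, for mixed equilibria, and for interventions that let sellers specialize. Our bounds hold for any number $M$ of sellers and have optimal exponents. As the value $W$ of the market grows, the marketplace's relative loss vanishes uniformly in $M$, and buyers can lose a non-vanishing fraction of their surplus only through higher prices. The relative loss of {\em every} seller vanishes whenever $M=o(W)$.

This condition on $M$ is sharp. When $M/W$ tends to a positive constant, we compute the limiting cost of fairness in symmetric markets with one dominant group. On an explicit interval of constants, the intervention {\em erases asymptotically all profit}, although the market is arbitrarily large.
\end{abstract}

\section{Introduction}

Whom a machine-learning system serves well depends on who is represented in its training data. When that data is bought and sold, representation follows profit, and groups that are less lucrative or more expensive to sample receive less of it. A marketplace can respond by accepting only balanced data. Whether it can afford to do so is an economic question.

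Chaintreau, Maio, and Ziani~\cite{cmz} gave an encouraging answer. In their model, sellers choose how much data to produce, a marketplace sells the resulting predictions, and revenue is shared by the Shapley value. A balance requirement can shut down a small market. Their main theorem~\cite[Theorem 6.1]{cmz} states that growth removes the problem: if the value of at least one group tends to infinity, then in the limit no agent loses a positive fraction of its utility. The cost of fairness {\em amortizes}.

That theorem is derived from closed-form expressions in a {\em quasi-symmetric} setting. All sellers have the same costs, and all prediction tasks have the same learning curve. In addition, data on one group is useless for the others, and only the demand side grows. Closed forms are unavailable in general~\cite[Proposition 4.1]{cmz}, and transfer and seller specialization are left open~\cite[Section 7]{cmz}. Moreover, a market that attracts buyers is likely to attract sellers too. We therefore ask: {\em In which growing markets does the cost of fairness amortize, and how fast?}

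\paragraph{Summary of contributions.}
Let $M$ be the number of sellers and $W$ the revenue available with unlimited data. Suppose that the decay exponents of the learning curves lie in $[\beta,B]$.
\begin{itemize}
\item We bound the outcome of every Nash equilibrium, pure or mixed, without solving for it. The central estimate is an {\em equal-split law}: a seller's profit differs from an equal share of the available revenue by an amount sublinear in that share. It needs neither symmetry nor concavity, and it is uniform in $M$.
\item We show that growth alone does not suffice. If $M/W\to\lambda>0$ in a quasi-symmetric market with one dominant group, the fraction of profit that survives the intervention has an explicit limit. Whenever the unconstrained market keeps a positive profit margin, this limit is less than one, and {\em it is zero on an interval of values of $\lambda$} (Theorem~\ref{thm:limit} and Corollary~\ref{cor:erase}).
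\item Our main result is amortization in general markets (Theorem~\ref{thm:main}). Apart from stalled equilibria with bounded revenue, the relative loss is at most of order
\[
W^{-\frac{\beta}{B+1}}\ \text{ for the marketplace,}\qquad
W^{-\frac{\beta}{B+1}}+\Bigl(\frac MW\Bigr)^{\frac{\beta}{\beta+1}}\ \text{ for every seller.}
\]
The first bound also holds for every buyer whose prices do not rise. This contains the theorem of~\cite{cmz}, and covers transfer and specialization.
\item We show that both exponents are optimal and that the condition on prices cannot be dropped. In the quasi-symmetric setting we also find the leading constant (Propositions~\ref{prop:rate} and~\ref{prop:examples}).
\end{itemize}

\paragraph{Paper Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:eq} develops the equilibrium estimates. Section~\ref{sec:crowded} treats crowded markets, and Section~\ref{sec:growth} treats amortization. Section~\ref{sec:limits} discusses what remains open. All proofs are in the appendix.

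\section{Related Literature}\label{sec:related}

The closest work is~\cite{cmz}, which was preceded by a workshop paper~\cite{cmz23} and builds on the marketplace of Agarwal, Dahleh, and Sarkar~\cite{ads}. The market mechanics, the balance requirement, and the use of utility ratios all come from~\cite{cmz}. We know of no later strengthening of its amortization theorem. Our equilibrium production levels differ from those stated there when $M\ge2$; Section~\ref{sec:line} explains why. Elzayn and Fish~\cite{ef} study the related problem of regulating error inequality when firms buy group-specific data.

A second thread concerns incentives under Shapley payments~\cite{shapley}. Augustine et al.~\cite{augustine} bound the price of anarchy when players choose which team to join. Alkarmi, Chen, and Liu~\cite{acl} show that interior equilibria of a Shapley mechanism for federated learning are not socially optimal. They point out that averaging over small coalitions lifts the private marginal value of data above its social value. The same force drives our negative result. More broadly, the idea that competitors spend away a common prize is classical~\cite{tullock,mw}. Our contribution is to determine how much is spent, in all equilibria, and how a fairness constraint changes that amount.

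A third thread studies Shapley values of given datasets as the number of owners grows~\cite{dushapley,tamine}. Here the datasets are chosen strategically and change with the market. Our proofs use several standard tools: Owen's integral representation of the Shapley value~\cite{owen}, the comparison of a bounded random variable with a two-point one as in Hoeffding~\cite{hoeffding}, and Glicksberg's existence theorem~\cite{glicksberg}.

\section{Online Data Market Model}\label{sec:model}

We use the market of~\cite{cmz}, with more general learning curves and interventions.

\subsection{Datasets and sellers}

There is a finite set $G$ of groups. A {\em dataset} is a vector $x\in\mathbb{R}_{\ge0}^G$ of sample counts, and $\|x\|=\sum_gx_g$. We fix a {\em target vector} $\gamma$ with $\|\gamma\|=1$ and $\gamma_g>0$ for all $g$. Each seller $j\in[M]$ produces a dataset $x^{(j)}$ at cost $\kappa^{(j)}\cdot x^{(j)}$. It chooses from a set $\cX$ of admissible datasets, which is a closed convex cone containing $\gamma$. The aggregate dataset is $\bar x=\sum_jx^{(j)}$.

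\subsection{Data demand and the buyers}

There are $N$ buyers. Buyer $i$ has a {\em task} $a=(i,g)$ for each group $g$, and values a unit of accuracy on it at $\mu_a\ge0$. The accuracy obtained from a dataset $x$ is
\[
\cG_a(x)=Z_a\bigl(1-\ell_a(e_a(x))\bigr).
\]
Here $Z_a>0$ is the best possible accuracy, $e_a:\cX\to[0,\infty)$ is an {\em effective sample size}, and $\ell_a:[0,\infty)\to(0,1]$ is the relative excess error.

\begin{assumption}[Regularity]\label{ass:reg}
There are constants $\Lambda\ge1$ and $0<\beta\le B$ such that the following hold for all sellers, groups, and tasks.
\begin{enumerate}
\item $1/\Lambda\le\kappa^{(j)}_g\le\Lambda$.
\item $\ell_a$ is continuous and nonincreasing, $\ell_a(0)=1$, $\ell_a(1)\ge1/\Lambda$, and
\[
k^{-B}\le\ell_a(kz)/\ell_a(z)\le k^{-\beta}\qquad\text{for all real }k,z\ge1.
\]
\item $e_a$ is continuous, $e_a(s\gamma)\ge s/\Lambda$ for $s\ge0$, and
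\[
e_a(x)+e_a(y)\le e_a(x+y)\le e_a(x)+\Lambda\|y\|\qquad\text{for all }x,y\in\cX.
\]
\end{enumerate}
\end{assumption}

This assumption is in force throughout. We write
\[
q=\frac{\beta}{\beta+1},\qquad\delta=\frac{\beta}{B+1}.
\]
The letter $C$ denotes a constant that depends only on $\Lambda,\beta,B$ and may change between lines. It never depends on $M$, $N$, or the buyers' values.

The curves of~\cite{cmz} are $(Z_a-\alpha_ax_g^{-\beta_a})_+$. They correspond to $\ell_a(z)=\min\{1,z^{-\beta_a}\}$ and $e_a(x)=x_g/t_a$, where $t_a=(\alpha_a/Z_a)^{1/\beta_a}$ is the {\em threshold} at which learning begins. They are regular whenever $t_a$ and $\beta_a$ stay in compact subsets of $(0,\infty)$. Regularity persists if we add {\em transfer}, replacing $x_g$ by $x_g+\sum_{h\ne g}\nu_{a,h}x_h$ for arbitrary $\nu_{a,h}\in[0,1]$. The assumption also allows broken power laws and curves that are not concave.

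\subsection{Market mechanics, utilities, and equilibria}

The marketplace posts a price $p_g>0$ per unit of accuracy for each group. Truthful bidding is dominant, and as in~\cite{cmz} we take the buyers to be truthful. Task $a=(i,g)$ is then served exactly when $\mu_a\ge p_g$, so a dataset $x$ yields revenue
\[
R_p(x)=\sum_{a=(i,g)}p_g\,\ind[\mu_a\ge p_g]\,\cG_a(x).
\]
Revenue is divided by the Shapley value. Put the sellers in a uniformly random order, and let $S_j$ be the sum of the datasets preceding seller $j$. The marketplace, seller $j$, and buyer $i$ have utilities
\begin{align*}
w&=\E R_p(\bar x),\\
v_j&=\E\bigl[R_p(S_j+x^{(j)})-R_p(S_j)-\kappa^{(j)}\cdot x^{(j)}\bigr],\\
u_i&=\E\sum_g(\mu_{i,g}-p_g)_+\,\cG_{i,g}(\bar x).
\end{align*}
The marketplace and the sellers move simultaneously. An {\em equilibrium} is a Nash equilibrium, possibly mixed, and the expectations include the players' independent randomization. Total profit $V=\sum_jv_j$ equals $w$ minus the expected production cost. At equilibrium $v_j\ge0$, because a seller may produce nothing.

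\begin{definition}[Market value]
Let $W(p)=\sum_{a=(i,g)}p_gZ_a\ind[\mu_a\ge p_g]$. The {\em market value} is $W=\max_pW(p)$. The {\em posted value} of an equilibrium is $\Omega=\E W(p)$.
\end{definition}

Always $w\le\Omega\le W$. In the setting of~\cite{cmz}, the growth hypothesis is equivalent to $W\to\infty$, and the marketplace is taken to post a maximizer of $W(\cdot)$, so that $\Omega=W$.

\subsection{Fairness in the data market}

In the {\em baseline}, $\cX=\mathbb{R}^G_{\ge0}$. An {\em intervention} changes $\cX$ or the functions $e_a$, subject to Assumption~\ref{ass:reg}. A superscript $f$ marks quantities under an intervention.

\begin{definition}[Balancing intervention]
An intervention is {\em balancing} if $e_a(x)\le\Lambda e_{a'}(x)$ for all admissible $x$ and all tasks $a,a'$.
\end{definition}

For the curves of~\cite{cmz}, with or without transfer, each of the following is a balancing intervention for a suitable $\Lambda$.
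\begin{itemize}
\item {\em Exact balance}, the intervention of~\cite{cmz}: $\cX=\{s\gamma:s\ge0\}$.
\item {\em Representation floors}: $\cX=\{x:x_g\ge\phi\|x\|\text{ for all }g\}$, where $0<\phi\le\min_g\gamma_g$.
\item {\em Pooled balance}: sellers produce whatever they like, but the marketplace trains only on the largest balanced part of a coalition's data. Thus $e_a(x)$ is replaced by $e_a(\gamma)\min_g(x_g/\gamma_g)$, which is superadditive and Lipschitz. Sellers are free to specialize.
\end{itemize}

\section{Data market equilibria}\label{sec:eq}

Fix the marketplace's strategy, and give task $a=(i,g)$ the weight $\omega_a=\E[p_gZ_a\ind[\mu_a\ge p_g]]$. The sellers then play the {\em production game} with revenue function
\[
R(x)=\Omega-\sum_a\omega_a\ell_a(e_a(x)),\qquad\Omega=\sum_a\omega_a.
\]
The lemmas of this section hold for arbitrary nonnegative weights and for every equilibrium of the production game. A {\em best response} always means a pure best response to the other sellers' equilibrium strategies.

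Equilibria exist. Datasets with $\|x\|>\Lambda\Omega$ are strictly dominated by $0$, and a game with finitely many players, nonempty compact metric action sets, and continuous payoffs has a mixed equilibrium~\cite{glicksberg}.

\subsection{General setting}

We begin with revenue, which nearly reaches the posted value.

\begin{lemma}[Revenue]\label{lem:revenue}
Every best response $y$ of every seller $j$ satisfies $\E R(S_j+y)\ge\Omega-C(1+\Omega)^{1-q}$. Consequently $w\ge\Omega-C(1+\Omega)^{1-q}$.
\end{lemma}

The proof is in Appendix~\ref{app:revenue}. The next lemma is our main technical tool.

\begin{lemma}[Equal split]\label{lem:split}
For every $M$ and every seller $j$,
\[
\Bigl|v_j-\frac\Omega M\Bigr|\le C\Bigl(1+\frac\Omega M\Bigr)^{1-q}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:split}. The lower bound reflects a seller's $1/M$ chance of coming first. The upper bound is harder. Subtracting the rivals' lower bounds from $\Omega$ multiplies the error by $M-1$, and leaves open that one low-cost seller earns far more than its share. We rule this out by showing that the rivals' incentives leave little to gain in any position after the first.

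Under a balancing intervention, revenue from any source raises accuracy on all tasks, including those not served at the current prices.

\begin{lemma}[Accuracy under intervention]\label{lem:accuracy}
Under a balancing intervention, every task $a$ satisfies $\E\ell_a(e_a(\bar x))\le C(1+\Omega)^{-\delta}$.
\end{lemma}

The proof is in Appendix~\ref{app:accuracy}. High revenue need not mean high profit. The next lemma bounds the profit of the whole industry by the stand-alone revenue of any one seller.

\begin{lemma}[Dissipation]\label{lem:dissipation}
Suppose all sellers have the same cost vector. If $y$ is a best response of some seller, then $V\le R(y)+C(1+\Omega)^{1-q}$.
\end{lemma}

The proof is in Appendix~\ref{app:dissipation}. In particular, almost all profit is gone once a single seller is content with a dataset that is worthless by itself.

\subsection{Quasi-symmetric setting}\label{sec:line}

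Our exact results are stated in the setting of~\cite{cmz}.

\begin{definition}[Quasi-symmetric setting]
All sellers have cost vector $\kappa$. Every task of group $g$ has accuracy $Z(1-(t/x_g)^\beta)_+$. The intervention is exact balance. In both scenarios the marketplace posts a maximizer of $W(\cdot)$, which here is a best response to any data. We write $W_g$ for the contribution of group $g$ to $W$.
\end{definition}

Both scenarios reduce to one-dimensional production games. In a {\em line game}, each seller chooses a number $n\ge0$ at cost $\bar\kappa n$, and
\[
R(n)=\sum_{g\in H}W_g\bigl(1-(t_g/n)^\beta\bigr)_+,\qquad\Omega=\sum_{g\in H}W_g,
\]
for some $H\subseteq G$. The intervention is the line game with $H=G$, $t_g=t/\gamma_g$, and $\bar\kappa=\kappa\cdot\gamma$. Baseline payoffs are additive over groups. Hence the $g$-th coordinates of a baseline equilibrium form an equilibrium of the line game with $H=\{g\}$, $t_g=t$, and $\bar\kappa=\kappa_g$. Define
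\[
\zeta_M=\sum_{k=1}^Mk^{-\beta-1},\qquad
A_\tau=\beta\sum_{g\in H:\,t_g\le\tau}W_gt_g^\beta,\qquad
\Gamma(z)=(\zeta_Mz)^{1-q}(M\bar\kappa)^q,
\]
and put $\zeta=\zeta_\infty$ and $A=A_\infty$.

\begin{lemma}[Production cost]\label{lem:line}
Let $D$ be the expected total production cost in an equilibrium of a line game.
\begin{enumerate}
\item $D\le\Gamma(A)+\bar\kappa^qA^{1-q}$.
\item If all best responses of all sellers exceed $\tau>0$, then $D\ge(1-1/M)\Gamma(A_\tau)$.
\item If $\Omega/M$ exceeds a constant depending only on $\beta$, $\bar\kappa$, and the $t_g$, then the equilibrium is unique. Each seller produces $(A\zeta_M/(M\bar\kappa))^{1-q}$, and
\[
D=\Gamma(A),\qquad\Omega-w=\theta_M\Gamma(A),\qquad\text{where }\theta_M=\frac1{\beta\zeta_MM^\beta}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:line}. Part 3 corrects Lemmas 4.1 and 4.2 of~\cite{cmz}, which give aggregate production $(A/\bar\kappa)^{1-q}$. Their derivation imposes symmetry before differentiating, and so finds the output that maximizes joint profit. Under unilateral deviations, output is larger by the factor $(\zeta_MM^\beta)^{1-q}$. The amortization theorem of~\cite{cmz} remains true, as a special case of Theorem~\ref{thm:main}.

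\section{Intervention can erase profits in crowded markets}\label{sec:crowded}

What happens when sellers arrive as quickly as value does? Consider a sequence of quasi-symmetric markets with $G,t,\beta,\kappa,\gamma$ fixed, $W\to\infty$, and $W_g/W\to r_g$. Let $\gamma_*=\min\{\gamma_g:r_g>0\}$, and define
\[
c_g=(\beta\zeta r_g)^{1-q}(t\kappa_g)^q,\qquad
c^f=\Bigl(\beta\zeta\sum_gr_g\gamma_g^{-\beta}\Bigr)^{1-q}(t\,\kappa\cdot\gamma)^q,\qquad
\eta=1-\sum_gr_g\Bigl(\frac{\gamma_*}{\gamma_g}\Bigr)^\beta.
\]
We have $0\le\eta<1$. Also $\eta=0$ if $\gamma$ is uniform, or if one group is {\em dominant}, meaning $r_g=1$.

\begin{theorem}\label{thm:limit}
Suppose $M/W\to\lambda\in(0,\infty)$. For every choice of equilibria,
\begin{equation}\label{eq:baselimit}
\frac VW\longrightarrow\sum_g(r_g-c_g\lambda^q)_+
\end{equation}
and
\begin{equation}\label{eq:fairlimit}
(1-c^f\lambda^q)_+-o(1)\le\frac{V^f}W\le\max\{1-c^f\lambda^q,\eta\}+o(1).
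\end{equation}
Moreover, $V^f/W\to0$ if $\lambda t\,\kappa\cdot\gamma>\max_g\gamma_g$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The bounds in~\eqref{eq:fairlimit} agree for all $\lambda$ when $\eta=0$, and for all sufficiently small $\lambda$ in every case. The theorem covers asymmetric and mixed equilibria, including those in which some sellers stay out. Substituting $r_g=1$ gives the following.

\begin{corollary}\label{cor:erase}
Suppose $|G|\ge2$ and group $g$ is dominant. Let
\[
\lambda_1=\frac{\gamma_g}{(\beta\zeta)^{1/\beta}\,t\,\kappa\cdot\gamma}
\quad<\quad
\lambda_2=\frac1{(\beta\zeta)^{1/\beta}\,t\,\kappa_g}.
\]
If $M/W\to\lambda\in(0,\lambda_2)$, then for every choice of equilibria, $V/W\to1-(\lambda/\lambda_2)^q>0$ and
\[
\frac{V^f}V\longrightarrow\frac{\bigl(1-(\lambda/\lambda_1)^q\bigr)_+}{1-(\lambda/\lambda_2)^q}<1.
\]
The limit is zero for $\lambda\in[\lambda_1,\lambda_2)$.
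\end{corollary}

\begin{example}[One seller for every two buyers]
Take two groups, $Z=t=\beta=1$, $\kappa=(1,1)$, and $\gamma=(\frac12,\frac12)$. Let every buyer have values $(1,0)$, and let $M=\lceil N/2\rceil$. Then $W=N$, $\lambda_1=3/\pi^2$, and $\lambda_2=6/\pi^2$. Buyers have no surplus, so the gains from trade equal total profit. They are $(1-\pi/\sqrt{12}+o(1))N\approx0.093N$ in the baseline and $o(N)$ under the intervention.
\end{example}

This failure differs from the backfire studied in~\cite{cmz}, where production stops. Here production continues and revenue is $(1-o(1))W$, by Lemma~\ref{lem:revenue}. The sellers spend almost all of it competing for Shapley payments.

\section{Growth amortizes the cost of fairness in general markets}\label{sec:growth}

We return to the general model. Some equilibria must be set aside, since prohibitive prices and zero production are always mutual best responses. With heterogeneous curves we also cannot assume that the marketplace maximizes $W(\cdot)$, because its best price depends on the data. It turns out to be enough to exclude equilibria of bounded posted value.

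\begin{claim}\label{claim:active}
There is a constant $W_0\ge1$, depending only on $\Lambda,\beta,B$, with the following property. Under a balancing intervention, every equilibrium with $\Omega^f\ge W_0$ has $w^f\ge W/2$. If $W\ge2W_0$, such an equilibrium exists.
\end{claim}

The proof is in Appendix~\ref{app:active}. We call an equilibrium {\em active} if $\Omega^f\ge W_0$. Every other equilibrium has revenue below $W_0$, however large the market is. We can now state our main result.

\begin{theorem}\label{thm:main}
Fix a market with any numbers of buyers and sellers, and a balancing intervention. Compare any equilibrium of the baseline with any active equilibrium of the intervention.
\begin{enumerate}
\item For the marketplace, $w^f\ge(1-CW^{-\delta})\,w$.
\item For every seller $j$,
\[
v_j^f\ge\bigl(1-CW^{-\delta}-C(M/W)^q\bigr)\,v_j.
\]
\item For every buyer $i$,
\[
u_i^f\ge(1-CW^{-\delta})\sum_gZ_{i,g}\,\E(\mu_{i,g}-p_g^f)_+.
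\]
In particular, $u_i^f\ge(1-CW^{-\delta})\,u_i$ if prices are the same in the two equilibria, or (stochastically) lower under the intervention.
\item Suppose the baseline prices maximize $W(\cdot)$. Then, for fixed $\Lambda,\beta,B$, we have $w^f/w\to1$ as $W\to\infty$, and $\max_j|v_j^f/v_j-1|\to0$ as $W/M\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorem 6.1 of~\cite{cmz} is the limiting statement for the quasi-symmetric setting with fixed $M$ and common prices. There $\Omega^f=W\to\infty$, so the equilibria are eventually active. Corollary~\ref{cor:erase} shows that the condition $M=o(W)$ for the sellers cannot be weakened, even in that setting.

The rates cannot be improved either. In the notation of Section~\ref{sec:crowded}, let $\Delta=c^f-\sum_gc_g$.

\begin{proposition}\label{prop:rate}
Consider quasi-symmetric markets as in Section~\ref{sec:crowded}, with $M/W\to0$. For every choice of equilibria,
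\[
1-\frac{V^f}V=(1+\theta_M)\Bigl(\frac{\zeta_M}\zeta\Bigr)^{1-q}\bigl(\Delta+o(1)\bigr)\Bigl(\frac MW\Bigr)^q.
\]
If $M$ is fixed, the same formula holds for $1-w^f/w$ with $\theta_M$ in place of $1+\theta_M$. Moreover $\Delta\ge0$, with equality if and only if $\gamma_g$ is proportional to $(r_g/\kappa_g)^{1-q}$.
\end{proposition}

The proof is in Appendix~\ref{app:rate}. Thus the term $(M/W)^q$ is attained for every target other than the demographics that the baseline approaches on its own. When $B=\beta$ we have $\delta=q$, so the marketplace's rate is attained too. Heterogeneous curves have two further effects, and both are real.

\begin{proposition}\label{prop:examples}
Each of the following occurs along a sequence of markets with $W\to\infty$, fixed regularity constants, one seller, the curves of~\cite{cmz}, and exact balance.
\begin{enumerate}
\item For any given $B>\beta$, there are a baseline equilibrium and an active equilibrium for which $1-w^f/w$ and $1-v_1^f/v_1$ are at least a positive constant times $W^{-\delta}$.
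\item Some buyer has utility $3/4$ in a baseline equilibrium and utility $0$ in every active equilibrium.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. In the second example, extra data on a small group makes a valuable task learnable, and the marketplace responds by raising that group's price. An unconditional guarantee for buyers is therefore false outside the quasi-symmetric setting.

\section{Limitations and Discussion}\label{sec:limits}

Several questions remain.
\begin{itemize}
\item When $\eta>0$, Theorem~\ref{thm:limit} determines the limit of $V^f/W$ for small and for large $\lambda$, but gives only bounds in between.
\item We assume uniform power-law bounds on the learning curves. Curves that saturate, and tasks that become ever harder as buyers arrive, are not covered.
\item We show that active equilibria exist in large markets. We do not study how a market reaches one.
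\item The threshold in $M$ is a property of Shapley payments. Other ways of dividing revenue may behave differently.
\end{itemize}

Within these limits, the optimistic conclusion of~\cite{cmz} does not depend on symmetry, on the absence of transfer, or on one way of enforcing balance. For sellers, the relevant measure of size is the value {\em per seller}. This gives a marketplace a simple remedy. If it admits only $o(W)$ sellers, then by~\eqref{eq:sellerabs} below they keep $(1-o(1))W$ in total profit in every active equilibrium, while producing balanced data.

\begin{thebibliography}{99}
\bibitem{ads} A. Agarwal, M. Dahleh, and T. Sarkar. A marketplace for data: An algorithmic solution. In {\em ACM Conference on Economics and Computation}, 2019.
\bibitem{acl} L. Alkarmi, P.-Y. Chen, and M. Liu. Understanding federated learning through the lens of mechanism design: The role of data heterogeneity. arXiv:2608.00364, 2026.
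\bibitem{augustine} J. Augustine, N. Chen, E. Elkind, A. Fanelli, N. Gravin, and D. Shiryaev. Dynamics of profit-sharing games. arXiv:1010.5081, 2010.
\bibitem{cmz23} A. Chaintreau, R. Maio, and J. Ziani. Addressing the cost of fairness in a data market over time. NeurIPS Workshop on Algorithmic Fairness through the Lens of Time, 2023.
\bibitem{cmz} A. Chaintreau, R. Maio, and J. Ziani. The cost of balanced training-data production in an online data market. arXiv:2501.19294, 2025.
\bibitem{ef} H. Elzayn and B. Fish. The effects of competition and regulation on error inequality in data-driven markets. In {\em Conference on Fairness, Accountability, and Transparency}, 2020.
\bibitem{dushapley} F. Garrido-Lucero, B. Heymann, M. Vono, P. Loiseau, and V. Perchet. DU-Shapley: A Shapley value proxy for efficient dataset valuation. arXiv:2306.02071, 2023.
\bibitem{glicksberg} I. L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. {\em Proceedings of the AMS}, 3:170--174, 1952.
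\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.
\bibitem{mw} N. G. Mankiw and M. D. Whinston. Free entry and social inefficiency. {\em RAND Journal of Economics}, 17:48--58, 1986.
\bibitem{owen} G. Owen. Multilinear extensions of games. {\em Management Science}, 18:P64--P79, 1972.
\bibitem{shapley} L. S. Shapley. A value for $n$-person games. In {\em Contributions to the Theory of Games II}, 1953.
\bibitem{tamine} M. Tamine, B. Heymann, M. Vono, and P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.
\bibitem{tullock} G. Tullock. Efficient rent seeking. In {\em Toward a Theory of the Rent-Seeking Society}, 1980.
\end{thebibliography}

\appendix
\section{Proofs}

We use the following facts without further comment. By superadditivity, $e_a(0)=0$, and adding an admissible dataset never decreases $e_a$. Hence $R(0)=0$, and adding an admissible dataset never decreases $R$. For $z\ge1$ we have $z^{-B}/\Lambda\le\ell_a(z)\le z^{-\beta}$. At equilibrium, $x^{(j)}$ is almost surely a best response and is independent of $S_j$. Finally, $1-q=1/(\beta+1)$ and $\beta(1-q)=q$.

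Following Owen~\cite{owen}, we may generate the random order by giving the sellers independent uniform arrival times in $[0,1]$. Let $S_j(\xi)$ be the sum of the datasets of the sellers other than $j$ who arrive by time $\xi$. Then $S_j$ is distributed as $S_j(\xi)$ for an independent uniform $\xi$.

\subsection{Proof of Lemma~\ref{lem:revenue}}\label{app:revenue}

\begin{proof}
For $s\ge1$, let
\[
\psi_s(x)=\sum_a\omega_a\,\ell_a(e_a(x))\,\ind[e_a(x)\le s].
\]
This function does not increase when an admissible dataset is added to $x$. We first show that every best response $y$ of seller $j$ satisfies
\begin{equation}\label{eq:topup}
\E\psi_s(S_j+y)\le Ks,\qquad\text{where }K=\frac{2\Lambda^2}{1-2^{-\beta}}.
\end{equation}
Let the seller add $y'=2\Lambda s\gamma$ to $y$, at an extra cost of at most $2\Lambda^2s$. For every admissible $x$ we have $e_a(x+y')\ge2s$. If $e_a(x)\le s$, then
\[
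\ell_a(e_a(x+y'))\le\ell_a(2s)\le2^{-\beta}\ell_a(s)\le2^{-\beta}\ell_a(e_a(x)).
\]
The errors of the other tasks do not increase, so $R(x+y')-R(x)\ge(1-2^{-\beta})\psi_s(x)$. Taking $x=S_j+y$, the seller's payment rises by at least $(1-2^{-\beta})\E\psi_s(S_j+y)$. This cannot exceed the extra cost, which proves~\eqref{eq:topup}.

Now $\Omega-R(x)\le\psi_s(x)+\Omega s^{-\beta}$. With $s=(1+\Omega)^{1-q}$ we get $\Omega-\E R(S_j+y)\le(K+1)s$. The bound on $w$ follows from $w\ge\E R(S_j+x^{(j)})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

\begin{proof}
Let $s=(1+\Omega/M)^{1-q}$, so that $s\ge1$ and $\Omega s^{-\beta}/M\le s$.

For the lower bound, let seller $j$ produce $\Lambda s\gamma$, at cost at most $\Lambda^2s$. It comes first with probability $1/M$, and then contributes at least $\Omega(1-s^{-\beta})$. Its other contributions are nonnegative. Hence $v_j\ge\Omega/M-(1+\Lambda^2)s$.

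The upper bound takes three steps.

\emph{Step 1: little is left after the first position.} Let $I$ be the indicator that $j$ is not first. We claim that
\begin{equation}\label{eq:notfirst}
\E[I\,\psi_s(S_j)]\le2Ks.
\end{equation}
This is trivial for $M=1$. Otherwise, for $1\le m\le M-1$, let $\Psi_m$ be the expectation of $\psi_s$ on the combined data of a uniformly random $m$-subset of $[M]\setminus\{j\}$. The sequence $\Psi_m$ is nonincreasing, and the left side of~\eqref{eq:notfirst} equals $\frac1M\sum_m\Psi_m$.

The vectors $S_k+x^{(k)}$, for $k\in[M]$, are the combined datasets of the $M$ nonempty prefixes of the order. The prefix of length $m$ avoids $j$ with probability $1-m/M$, and is then a uniform $m$-subset of $[M]\setminus\{j\}$. Averaging~\eqref{eq:topup} over all sellers gives
\[
Ks\ge\frac1M\sum_{k=1}^M\E\psi_s(S_k+x^{(k)})\ge\frac1M\sum_{m=1}^{M-1}\Bigl(1-\frac mM\Bigr)\Psi_m\ge\frac1{2M}\sum_{m=1}^{M-1}\Psi_m.
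\]
The last step is Chebyshev's sum inequality: both sequences are nonincreasing, and $1-m/M$ has average $1/2$. This proves~\eqref{eq:notfirst}.

Let $F_a(z)=\Pr[e_a(S_j)\le z]$. Separating the case in which $j$ is first, we obtain
\begin{align}
\E\psi_s(S_j)&\le\Omega/M+2Ks,\label{eq:low}\\
\sum_a\omega_a\ell_a(s)F_a(s)&\le\Omega s^{-\beta}/M+\E[I\,\psi_s(S_j)]\le(1+2K)s.\label{eq:mass}
\end{align}

\emph{Step 2: $F_a$ grows at most linearly.} We claim that for every integer $k\ge1$,
\begin{equation}\label{eq:linear}
F_a(ks)\le4kF_a(s).
\end{equation}
Cut $[0,\xi]$ into $2k$ equal intervals. This writes $S_j(\xi)$ as a sum of $2k$ datasets, each distributed as $S_j(\xi/2k)$. If $e_a(S_j(\xi))\le ks$, then by superadditivity at least $k$ of them have effective size at most $s$. By Markov's inequality,
\[
\Pr[e_a(S_j(\xi))\le ks]\le2\Pr[e_a(S_j(\xi/2k))\le s].
\]
Integrating over $\xi\in[0,1]$ gives $F_a(ks)\le4k\int_0^{1/2k}\Pr[e_a(S_j(\xi))\le s]\,d\xi\le4kF_a(s)$.

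\emph{Step 3: payment is sublinear in output.} Suppose $j$ produces $y$, and let $h=\Lambda\|y\|/s$. Its cost is at least $hs/\Lambda^2$. With $z_a=e_a(S_j)$, its payment is at most
\[
\sum_a\omega_a\,\E\bigl[\ell_a(z_a)-\ell_a(z_a+hs)\bigr].
\]
The events $z_a\le s$ contribute at most $\E\psi_s(S_j)$ in total. If $2^ms<z_a\le2^{m+1}s$ for an integer $m\ge0$, then
\begin{align*}
\ell_a(z_a)-\ell_a(z_a+hs)&\le\ell_a(z_a)\bigl(1-(1+hs/z_a)^{-B}\bigr)\\
&\le2^{-m\beta}\ell_a(s)\min\{1,Bh2^{-m}\}\le2^{-m\beta}\ell_a(s)\,(Bh2^{-m})^{1-q}.
\end{align*}
By~\eqref{eq:linear}, this event has probability at most $8\cdot2^mF_a(s)$. Summing over $m$ and $a$, the events $z_a>s$ contribute at most
\[
8(Bh)^{1-q}\sum_{m\ge0}2^{-m(\beta-q)}\sum_a\omega_a\ell_a(s)F_a(s)\le Csh^{1-q},
\]
where we used $\beta>q$ and~\eqref{eq:mass}. Together with~\eqref{eq:low}, this gives
\[
v_j\le\frac\Omega M+2Ks+s\,\sup_{h\ge0}\Bigl(Ch^{1-q}-\frac h{\Lambda^2}\Bigr).
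\]
The supremum is a finite constant because $0<q<1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:accuracy}}\label{app:accuracy}

\begin{proof}
We may assume $\Omega\ge1$. Let $n=\max\{1,\max_ae_a(\bar x)\}$ and $s=\Omega^{1/(B+1)}$. If $n\le s$, then every task is counted in $\psi_s(\bar x)$, and $\psi_s(\bar x)\ge\Omega n^{-B}/\Lambda$. By~\eqref{eq:topup} and monotonicity, $\E\psi_s(\bar x)\le Ks$. Hence
\[
\E n^{-B}\le\Lambda Ks/\Omega+s^{-B}=(\Lambda K+1)\,\Omega^{-B/(B+1)}.
\]
Every task satisfies $\ell_a(e_a(\bar x))\le(n/\Lambda)^{-\beta}$. This is trivial if $n\le\Lambda$. Otherwise the balancing property gives $e_a(\bar x)\ge n/\Lambda>1$. By Jensen's inequality,
\[
\E\ell_a(e_a(\bar x))\le\Lambda^\beta(\E n^{-B})^{\beta/B}\le C\Omega^{-\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dissipation}}\label{app:dissipation}

\begin{proof}
Let $\kappa$ be the common cost vector and $y$ a best response of seller $j$. For $k\ne j$, let $S_{jk}(\xi)$ be the combined data of the sellers other than $j$ and $k$ who arrive by time $\xi$. Define
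\[
\Phi(\xi)=\E R(y+S_j(\xi)),\qquad
d_k(\xi)=\E\bigl[R(y+S_{jk}(\xi)+x^{(k)})-R(y+S_{jk}(\xi))\bigr].
\]
Each rival is present in $S_j(\xi)$ independently with probability $\xi$. So $\Phi$ is a multilinear polynomial evaluated on the diagonal, and $\Phi'=\sum_{k\ne j}d_k$.

Let $j$ deviate by adding to $y$ an independent draw from seller $k$'s strategy. The expected extra cost is $\E[\kappa\cdot x^{(k)}]$. If $j$ arrives at time $\xi$, then $k$ is still absent with probability $1-\xi$. In that case the expected extra contribution is $d_k(\xi)$, by independence of the strategies. In the other case it is nonnegative. The deviation is unprofitable, so
\[
\E[\kappa\cdot x^{(k)}]\ge\int_0^1(1-\xi)\,d_k(\xi)\,d\xi.
\]
Sum over $k\ne j$ and integrate by parts. The expected total cost is at least
\[
\int_0^1(1-\xi)\Phi'(\xi)\,d\xi=\int_0^1\Phi(\xi)\,d\xi-\Phi(0)=\E R(S_j+y)-R(y).
\]
By Lemma~\ref{lem:revenue}, this is at least $\Omega-C(1+\Omega)^{1-q}-R(y)$. Since $w\le\Omega$, the bound on $V$ follows.
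\end{proof}

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}

\begin{proof}
Seller $j$'s payoff from $y$ is $U_j(y)=\E[R(S_j+y)-R(S_j)]-\bar\kappa y$. It is continuous and tends to $-\infty$, so the set of best responses is nonempty and compact. The function $R$ is Lipschitz. Its one-sided derivatives at $z>0$ are at most $Az^{-\beta-1}$, and at least $A_\tau z^{-\beta-1}$ if $z>\tau$. By dominated convergence, one-sided derivatives may be taken under the expectation.

\emph{Part 1.} Let $b$ be the largest best response of any seller, attained by seller $j$. If $b=0$, then $D=0$. Otherwise the left derivative of $U_j$ at $b$ is nonnegative, so
\begin{equation}\label{eq:foc}
\bar\kappa\le A\,\E(b+S_j)^{-\beta-1}.
\end{equation}
In particular $\bar\kappa b\le\bar\kappa^qA^{1-q}$.

Let $m_k$ be seller $k$'s mean output and $m=\sum_{k\ne j}m_k$. The rivals' outputs are independent and lie in $[0,b]$, and $(b+S_j)^{-\beta-1}$ is convex in each of them. So the expectation in~\eqref{eq:foc} does not decrease if we replace them by independent variables with values in $\{0,b\}$ and the same means. Let $J$ of these variables equal $b$. Given which ones they are, the number of them preceding $j$ is uniform on $\{0,\dots,J\}$. Therefore, if $m>0$,
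\begin{align*}
\E(b+S_j)^{-\beta-1}&\le b^{-\beta-1}\,\E\frac{\zeta_{J+1}}{J+1}\le\zeta_Mb^{-\beta-1}\int_0^1\E(1-\xi)^J\,d\xi\\
&=\zeta_Mb^{-\beta-1}\int_0^1\prod_{k\ne j}\Bigl(1-\frac{\xi m_k}b\Bigr)d\xi
\le\zeta_Mb^{-\beta-1}\int_0^\infty e^{-\xi m/b}\,d\xi=\frac{\zeta_Mb^{-\beta}}m.
\end{align*}
Thus $\bar\kappa m\le A\zeta_Mb^{-\beta}$, which also holds if $m=0$. We also have $\bar\kappa m\le M\bar\kappa b$. In the geometric mean of these two bounds with weights $1-q$ and $q$, the powers of $b$ cancel, leaving $\bar\kappa m\le\Gamma(A)$. Finally $D\le\bar\kappa m+\bar\kappa b$.

\emph{Part 2.} Assume $M\ge2$. Let $b>\tau$ now be the smallest best response of any seller, attained by seller $j$. Let $\bar m\ge b$ be the average of its rivals' mean outputs. Given that $j$ has $k$ predecessors, $S_j$ has mean $k\bar m$. The right derivative of $U_j$ at $b$ is nonpositive, so Jensen's inequality gives
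\[
\bar\kappa\ge A_\tau\,\E(b+S_j)^{-\beta-1}\ge\frac{A_\tau}M\sum_{k=0}^{M-1}(b+k\bar m)^{-\beta-1}\ge\frac{A_\tau\zeta_M}M\,\bar m^{-\beta-1}.
\]
Hence $M\bar\kappa\bar m\ge\Gamma(A_\tau)$. The claim follows from $D\ge(M-1)\bar\kappa\bar m$.

\emph{Part 3.} Let $\tau=\max_gt_g$. If a seller producing $y\le\tau$ adds $2\tau$, its payment from the first position alone rises by at least
\[
\frac{R(2\tau)-R(\tau)}M\ge(1-2^{-\beta})\Bigl(\frac{\min_gt_g}\tau\Bigr)^\beta\frac\Omega M.
\]
For large $\Omega/M$ this exceeds $2\bar\kappa\tau$, so all best responses exceed $\tau$. On $(\tau,\infty)$, $U_j$ is differentiable and strictly concave. Every equilibrium is therefore pure and satisfies
\[
\bar\kappa=A\,\E(S_j+x^{(j)})^{-\beta-1}\qquad\text{for all }j.
\]
The symmetry argument of~\cite[Appendix A.2]{cmz} now applies. Suppose $x^{(j)}>x^{(k)}$, and pair each order with the one in which $j$ and $k$ are swapped. The value of $S_j+x^{(j)}$ in the first is at least the value of $S_k+x^{(k)}$ in the second, and is strictly larger when $j$ precedes $k$ in the first. The two first-order conditions cannot then both hold.

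So all sellers produce the same $x$, and $\bar\kappa=A\zeta_Mx^{-\beta-1}/M$. This determines $x$. It also gives $D=M\bar\kappa x=A\zeta_Mx^{-\beta}=\Gamma(A)$ and $\Omega-w=(A/\beta)(Mx)^{-\beta}=\theta_M\Gamma(A)$. An equilibrium exists, so this profile is the unique one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\begin{proof}
Consider any of the line games arising from the two scenarios. It satisfies Assumption~\ref{ass:reg} with constants that are fixed along the sequence. Also $A=O(W)$, $\Gamma(A)=O(W)$, and $M\to\infty$. By Lemma~\ref{lem:revenue}, its total profit is $\Pi=\Omega-D+o(W)$. Part 1 of Lemma~\ref{lem:line} and $\Pi\ge0$ give
\begin{equation}\label{eq:pilow}
\Pi\ge(\Omega-\Gamma(A))_+-o(W).
\end{equation}
Fix $\tau>0$. If some seller has a best response at most $\tau$, then $\Pi\le R(\tau)+o(W)$ by Lemma~\ref{lem:dissipation}. Otherwise part 2 of Lemma~\ref{lem:line} applies. In both cases,
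\begin{equation}\label{eq:piup}
\Pi\le\max\{\Omega-\Gamma(A_\tau),\,R(\tau)\}+o(W).
\end{equation}

For the baseline game of group $g$, take $\tau=t$. Then $R(\tau)=0$, $A_\tau=A$, and $\Gamma(A)/W\to c_g\lambda^q$. So $\Pi/W\to(r_g-c_g\lambda^q)_+$. Summing over $g$ gives~\eqref{eq:baselimit}.

For the intervention, take $\tau=t/\gamma_*$. Groups with $t_g>\tau$ have $r_g=0$. Hence $\Gamma(A)/W$ and $\Gamma(A_\tau)/W$ both tend to $c^f\lambda^q$, and $R(\tau)/W\to\eta$. Now~\eqref{eq:pilow} and~\eqref{eq:piup} give~\eqref{eq:fairlimit}.

For the last assertion, $V^f\ge0$ implies $D\le W$. So some seller has mean output at most $W/(M\,\kappa\cdot\gamma)$, and hence a best response $y$ of at most that size. If $\lambda t\,\kappa\cdot\gamma>\max_g\gamma_g$, then eventually $y\le\min_gt_g$, so $R(y)=0$. Lemma~\ref{lem:dissipation} gives $V^f=o(W)$.
\end{proof}

\subsection{Proof of Claim~\ref{claim:active}}\label{app:active}

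\begin{proof}
Call $p$ a {\em grid price} if each $p_g$ equals $1$ or a positive value $\mu_{i,g}$. Given any $p$, raise each $p_g$ to the least value $\mu_{i,g}\ge p_g$, or replace it by $1$ if there is none. This decreases neither $W(p)$ nor any $R_p(x)$. In particular, $W(\cdot)$ has a maximizer $p^*$ on the grid.

Let $C_1$ be the constant in Lemma~\ref{lem:accuracy}, and choose $W_0\ge1$ with $C_1W_0^{-\delta}\le1/2$. Suppose that the sellers are at an equilibrium of the production game and that the marketplace cannot gain by switching to $p^*$. Lemma~\ref{lem:accuracy} covers all tasks, including those served at $p^*$. Hence
\begin{equation}\label{eq:deviate}
w^f\ge\E R_{p^*}(\bar x)\ge\bigl(1-C_1(1+\Omega^f)^{-\delta}\bigr)W.
\end{equation}
If $\Omega^f\ge W_0$, this is at least $W/2$.

Now let $W\ge2W_0$. Restrict the marketplace to the finitely many grid prices with $W(p)\ge W/2$, and the sellers to admissible datasets with $\|x\|\le\Lambda W$. By Glicksberg's theorem the restricted game has an equilibrium. It has $\Omega^f\ge W/2\ge W_0$. The excluded datasets give negative profit, so the sellers are at an equilibrium of the unrestricted production game. Since $p^*$ is available, \eqref{eq:deviate} gives $w^f\ge W/2$. An excluded grid price earns less than $W/2$, and every other price earns no more than some grid price. So the profile is an equilibrium of the full game.
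\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
By Claim~\ref{claim:active}, $\Omega^f\ge w^f\ge W/2$. Put $\varepsilon_1=2^\delta C_1W^{-\delta}$. Lemma~\ref{lem:accuracy} and~\eqref{eq:deviate} show that, under the intervention,
\begin{equation}\label{eq:abs}
\E\cG_a(\bar x)\ge(1-\varepsilon_1)Z_a\ \text{ for all }a,\qquad W\ge\Omega^f\ge w^f\ge(1-\varepsilon_1)W.
\end{equation}
All equilibrium utilities are nonnegative, so each claimed inequality is trivial when its factor is negative. We assume from now on that it is not.

For the marketplace, part 1 follows from~\eqref{eq:abs} and $w\le W$.

For the sellers, take the constant in part 2 to be at least $1$, so that we may assume $M\le W$. Then $(1+W/M)^{1-q}\le2(W/M)(M/W)^q$. By Lemma~\ref{lem:split} there is $\varepsilon_2=C(M/W)^q$ such that, for every $j$,
\begin{equation}\label{eq:sellerabs}
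v_j\le(1+\varepsilon_2)\frac WM,\qquad(1-\varepsilon_1-\varepsilon_2)\frac WM\le v_j^f\le(1+\varepsilon_2)\frac WM.
\end{equation}
Since $(1-\varepsilon_1-2\varepsilon_2)(1+\varepsilon_2)\le1-\varepsilon_1-\varepsilon_2$, we get $v_j^f\ge(1-\varepsilon_1-2\varepsilon_2)v_j$. This is part 2.

For the buyers, prices and data are independent, so~\eqref{eq:abs} gives the first bound in part 3. The second follows from $u_i\le\sum_gZ_{i,g}\E(\mu_{i,g}-p_g)_+$.

Finally, suppose $\Omega=W$ in the baseline. Lemma~\ref{lem:revenue} gives $w/W\to1$ as $W\to\infty$. For $M\le W$, Lemma~\ref{lem:split} gives $v_j\ge(1-\varepsilon_2)W/M$ for all $j$. Together with~\eqref{eq:abs} and~\eqref{eq:sellerabs}, this proves part 4.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\begin{proof}
Put $T=(\zeta_M/\zeta)^{1-q}M^qW^{1-q}$. Note that $1\le\zeta_M\le\zeta$ and $\theta_M\le1/\beta$. Let $w_g$ and $V_g$ be the baseline revenue and profit from group $g$.

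Part 3 of Lemma~\ref{lem:line} eventually applies to the intervention, and to every baseline group with $r_g>0$. It gives
\begin{align*}
W-V^f&=(1+\theta_M)(c^f+o(1))T,&W-w^f&=\theta_M(c^f+o(1))T,\\
W_g-V_g&=(1+\theta_M)(c_g+o(1))T,&W_g-w_g&=\theta_M(c_g+o(1))T.
\end{align*}
If $r_g=0$, then $c_g=0$, and summing Lemma~\ref{lem:split} over the sellers gives
\[
0\le W_g-w_g\le W_g-V_g\le CM^q(M+W_g)^{1-q}=o(T).
\]
Hence $V-V^f=(1+\theta_M)(\Delta+o(1))T$. For fixed $M$, likewise $w-w^f=\theta_M(\Delta+o(1))T$. Both $V/W$ and $w/W$ tend to $1$, which gives the two formulas.

By H\"older's inequality,
\[
\sum_gr_g^{1-q}\kappa_g^q=\sum_g(r_g\gamma_g^{-\beta})^{1-q}(\kappa_g\gamma_g)^q\le\Bigl(\sum_gr_g\gamma_g^{-\beta}\Bigr)^{1-q}(\kappa\cdot\gamma)^q.
\]
So $\Delta\ge0$. Equality holds exactly when $r_g\gamma_g^{-\beta}$ is proportional to $\kappa_g\gamma_g$, which is the stated condition.
\end{proof}

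\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
In both examples there are two groups, $\kappa=(1,1)$, $\gamma=(\frac12,\frac12)$, and $Z_a=1$. Tasks of value zero play no role; give them threshold $1$ and exponent $\beta$.

\emph{Part 1.} All thresholds are $1$, and nobody values group 2. For a large integer $L$, let $z=(BL)^{1/(B+1)}$ and $L'=\lfloor Lz^{-\beta}/2\rfloor=\Theta(L^{1-\delta})$. For group 1 there are $L$ buyers with value $2$ and exponent $B$, and $L+L'$ buyers with value $1$ and exponent $\beta$. Then $W=2L+L'$, and only the prices $p_1=1$ and $p_1=2$ need to be compared.

Under the intervention with $p_1=2$, the seller earns $2L(1-n^{-B})_+-2n$ from $n$ samples per group. For large $L$ this is maximized at $n=z$. Switching to $p_1=1$ changes revenue by
\[
(L+L')(1-z^{-\beta})-L(1-z^{-B})\le L'-Lz^{-\beta}+Lz^{-B}\le L\bigl(z^{-B}-z^{-\beta}/2\bigr),
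\]
which is negative for large $L$. So this is an active equilibrium, and $v_1^f\le w^f\le2L$.

In the baseline, let $p_1=1$ and let the seller play a best response. By Lemma~\ref{lem:split}, $w\ge v_1\ge W-O(L^{1-q})$. Since $\delta<q$, this is at least $2L+L'/2$ for large $L$. The price $2$ earns at most $2L$, so this is an equilibrium. Both ratios are at most $2L/(2L+L'/2)=1-\Theta(W^{-\delta})$.

\emph{Part 2.} All exponents are $1$. Buyers 1, 2, and 3 value only group 2, with values $8$, $9$, $100$ and thresholds $1$, $1$, $1000$. The other $N-3$ buyers value only group 1, with value $1$ and threshold $1$.

For large $N$, the profile $p=(1,8)$, $x=(\sqrt{N-3},4)$ is a baseline equilibrium. For group 1 this is immediate. For group 2, revenue at price $8$ is at most $24$, so producing $1000$ or more samples is unprofitable. Below that level the seller maximizes $16(1-1/x_2)_+-x_2$, which gives $x_2=4$. At $x_2=4$ the prices $8$, $9$, $100$ earn $12$, $27/4$, $0$. Buyer 2 has utility $(9-8)\cdot3/4$.

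In an active equilibrium, $\Omega^f\ge W/2$, so the tasks of group 1 have total weight at least $W/2-100$, which tends to infinity. Raising output from at most $2000$ samples per group to $4000$ increases their accuracy by at least $1/4000$, at a bounded cost. So for large $N$ every best response has more than $2000$ samples per group. The price $p_2=100$ then earns more than $50$ from group 2, while any $p_2\le9$ earns at most $27$. Hence $p_2>9$ almost surely, and buyer 2 has utility $0$.
\end{proof}

\end{document}
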